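# A Sharp 540° Bound on the Worst-case Rotation of Continuous Almost Global Pose Estimators with Four Resting Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** No attitude error exceeds 180°, yet a pose estimator can be forced to correct its estimate through three times this angle. We consider estimators with arbitrary internal dynamics whose attitude error paths, under exact measurements, depend continuously on the initial error. Suppose the estimator always drives the gradient of Wahba's cost, with distinct weights, to zero. Alternatively, suppose it converges locally uniformly on a dense open set, and its other paths tend to at most three attitudes. In both cases its worst-case total rotation is at least 540°, so its worst-case settling time is at least $3\pi$ divided by its peak correction rate. With suitable gains and initialization, the finite-time stable pose estimator of Hashkavaei, Dongare, Srinivasu and Sanyal approaches this bound as its Hölder exponent tends to zero. If $N$ resting attitudes are allowed in place of four, the best worst-case rotation is at least 360° for $N\le 8$ and below 341° for $N=14$. It exceeds 180° by an amount of exact order $N^{-1/2}$.

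**Keywords:** pose estimation, finite-time stability, settling time, unwinding, Morse–Lyapunov function, Borsuk–Ulam theorem.

## 1 Introduction

A vehicle that navigates from point clouds and velocity sensors needs a pose estimate that recovers quickly from a wrong initial guess. Finite-time estimators offer a time after which the estimate is exact, and a controller relying on this property must allow for the worst case of that time. Every attitude error can be removed by a rotation of at most $\pi$. One might therefore hope that an estimator correcting at rates up to $\bar\omega$ can be tuned to settle in about $\pi/\bar\omega$. For the standard continuous designs, this hope fails by a factor of three.

Estimation from vector measurements goes back to the least squares problem of Wahba (1965). Its cost function underlies the complementary filters of Mahony et al. (2008) and the variational pose estimator of Izadi and Sanyal (2016). With distinct weights it is a Morse function with four critical points, the fewest possible on $SO(3)$ (Koditschek, 1989). Such designs are often preferred to quaternion laws, which can unwind through nearly 360°.

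The familiar limitation of these designs is qualitative. Continuous time-invariant dynamics on $SO(3)$ cannot be globally asymptotically stable (Bhat and Bernstein, 2000), so one accepts almost global stability or turns to hybrid laws (Mayhew and Teel, 2013). This obstruction does not say how far the convergent trajectories must travel.

The question becomes a practical one for the finite-time stable pose estimator (FTS-PE) of Hashkavaei et al. (2026), which extends the attitude estimator of Hamrah et al. (2021). A Lipschitz law can linger near a saddle for an arbitrarily long time, but a Hölder law need not. The settling estimate given for the FTS-PE involves the value of its Lyapunov function on entering a certain set, and leaves the worst case undetermined. The closest quantitative work we know is that of Murray et al. (2019). They bound from above the time a normalized gradient flow spends near a saddle, and note that ill-conditioned flows move along one eigenvector at a time.

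This article gives lower bounds that hold for every estimator with continuously varying error paths. Its contributions are as follows.

1. Worst-case rotation is at least $3\pi$ if all paths tend to Wahba's four critical points, or if the estimator is almost global with any four resting attitudes.
2. The FTS-PE, suitably tuned and initialized, attains this bound in a limit. Its settling time has an explicit bound that becomes exact at high gain.
3. With $N$ resting attitudes, the least worst-case rotation of an almost global estimator exceeds $\pi$ by order $N^{-1/2}$. Explicit finite-time laws achieve this order.

The topological tools are the Borsuk–Ulam theorem and its extension by Fan (1952). Related ideas appear in Alpert (2016), who counts broken Morse trajectories using simplicial volume, and in Avvakumov et al. (2021), who bound the number of vertices of a complex in terms of its shortest noncontractible loop.

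Section 2 fixes notation, Section 3 formulates the problem, and Section 4 collects the lemmas. Section 5 proves the $3\pi$ bound, and Section 6 treats its robustness and sharpness. Section 7 allows additional resting attitudes, and Section 8 concludes.

## 2 Mathematical Preliminaries

For $x\in\mathbb R^3$, let $x^\times$ be the cross product matrix, and let $\operatorname{vex}$ invert this map. A curve in $SO(3)$ with $\dot Q=Q\omega^\times$ has length $\int|\omega|\,dt$, called its *total rotation*. Length is the supremum of the lengths of inscribed polygons, so it is lower semicontinuous under pointwise convergence.

The sphere $\mathbb S^3$ of unit quaternions, with distance $d(x,y)=\arccos(x\cdot y)$, covers $SO(3)=\mathbb{RP}^3$ twice. The covering doubles lengths. In the standard basis $e_0,\dots,e_3$, the points $\pm e_0$ cover $I$, and the equator $\mathbb S^2=\{q:q\cdot e_0=0\}$ covers the half-turns.

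For $p\in\,]1,2[$, put $\beta=2/p-1\in\,]0,1[$ and $z(x)=|x|^{\beta-1}x$, with $z(0)=0$. The map $z$ is $\beta$-Hölder and is the gradient of a convex function. It satisfies
$$
(z(x)-z(x'))\cdot(x-x')\ge0,\qquad |z(x)-z(x')|\le 2\min(|x|,|x'|)^{\beta-1}|x-x'|, \tag{1}
$$
the latter for $x,x'\neq0$. The letter $C$ denotes positive constants that may change between occurrences.

## 3 Pose Estimation using 3D Point Cloud Data

### 3.1 Measurement Model and Error Dynamics

Let $R$ be the attitude of the body. Pairwise differences of the observed points form the columns of a rank three matrix $D$ in the inertial frame, and of a measured matrix $E^m$ in the body frame. Given a weight matrix $W$ and an estimate $\hat R$, define
$$
L=DW(E^m)^{\mathsf T},\qquad s=\operatorname{vex}(L\hat R^{\mathsf T}-\hat RL^{\mathsf T}).
$$
Except in Corollary 1, measurements are exact, so $E^m=R^{\mathsf T}D$, and
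$$
K=DWD^{\mathsf T}=\operatorname{diag}(k_1,k_2,k_3),\qquad k_1>k_2>k_3>0 .
$$
The attitude error $Q=R\hat R^{\mathsf T}$ then equals $K^{-1}L\hat R^{\mathsf T}$ and is available to the estimator. It obeys $\dot Q=Q\omega^\times$, where the *correction rate* $\omega$ is chosen by the designer. Wahba's cost $U=\operatorname{tr}(K-KQ)$ satisfies $\dot U=s\cdot\omega$. Its critical set $\mathcal C$ consists of the four diagonal rotations, which are covered by $\pm e_0,\dots,\pm e_3$.

In the variables $\Psi,\Phi$ of Hashkavaei et al. (2026), with position residual $y$ and positive gains, the FTS-PE has the error dynamics
$$
\dot Q=Q\omega^\times,\qquad \omega=\Psi-\alpha_1z(s),\qquad \dot\Psi=-k_ps-k_\omega z(\Psi), \tag{2}
$$
$$
\dot y=\Phi-\alpha_2z(y)-\omega^\times y,\qquad \dot\Phi=-k_p\kappa y-k_\upsilon z(\Phi). \tag{3}
$$
These equations agree with the original ones where $s\ne0$ and $y\ne0$, and are continuous everywhere.

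The first measurements allow the initialization $y=\Phi=0$. These values persist for any $\omega$, because $k_p\kappa|y|^2+|\Phi|^2$ is nonincreasing. The pose and velocity errors then vanish as soon as $(Q,\omega)=(I,0)$. Thus each attitude law below extends to a pose estimator with the same settling time. Conversely, a pose error cannot settle before its attitude part does.

### 3.2 Estimators and Performance Measures

Fix the motion of the body and a rule for initializing the estimator's other states, and let the initial error $Q_0$ range over $SO(3)$. Solutions of non-Lipschitz laws can leave an undesired equilibrium. We follow the solution that stays at the first equilibrium it meets, since leaving can only add rotation.

An estimator is **regular** if there is a continuous map
$$
\Gamma:SO(3)\times[0,\infty[\;\to SO(3),\qquad \Gamma(Q_0,0)=Q_0,
$$
such that $\Gamma(Q_0,\cdot)$ traces the error path from $Q_0$ after a continuous nondecreasing change of time. An endpoint reached in finite time may be approached only in the limit.

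Every forward complete, locally Lipschitz estimator with continuous initialization is regular. It may be time-varying, have any number of states, and couple attitude to position. Hybrid estimators are in general not regular.

Let $\Theta(Q_0)$ be the total rotation from $Q_0$, and let $T(Q_0)\le\infty$ be the physical time after which $Q$ is constant. Write $\Theta$ and $T$ for their suprema, and $\bar\omega$ for the supremum of $|\omega|$ over all the paths. Then
$$
\bar\omega T\ge\Theta. \tag{4}
$$
By lower semicontinuity, $\{Q_0:\Theta(Q_0)>\theta\}$ is open for each $\theta$. Discarding a null set of initial errors therefore changes neither $\Theta$ nor the validity of (4).

A regular estimator is **almost global with $N$ resting attitudes**, or belongs to $\mathcal E_N$, if:

- $\Gamma(\cdot,\tau)\to I$ locally uniformly on a dense open set $B$;
- each path starting outside $B$ converges to a member of a fixed set of at most $N-1$ attitudes.

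This covers the usual Morse–Lyapunov setting, in which every solution tends to one of $N$ equilibria, and the desired one is asymptotically stable and attracts a dense set of $Q_0$. Define $\Theta_N=\inf_{\mathcal E_N}\Theta$, which is nonincreasing in $N$.

## 4 Preliminary Concepts

### 4.1 The Potential Function and the FTS-PE

Put
$$
\Delta_1=k_2+k_3,\qquad \Delta_2=k_1-k_2,\qquad \Delta_3=k_2-k_3,
$$
and let $\lambda_0=0$ and $\lambda_i=\lambda_{i-1}+2\Delta_i$. Define $\mu(u)=(u-\lambda_{i-1})(\lambda_i-u)$ on $[\lambda_{i-1},\lambda_i]$, and $\mu(u)=0$ for $u\ge\lambda_3$. The lower bound in the next lemma is a form of Temple's inequality (see Kato, 1949).

**Lemma 1.** *On all of $SO(3)$, $\mu(U)\le|s|^2\le(k_1+k_2)^2$. Along the arc from $e_i$ to $e_{i-1}$, $|s|=\Delta_i\sin\theta$, where $\theta\in[0,\pi]$ is the angle of rotation.*

**Proof.** In quaternions, $U=\sum_j\lambda_jq_j^2$. Since $s$ is the gradient of $U$ and the covering doubles lengths, $|s|^2=\sum_jq_j^2(\lambda_j-U)^2$. Hence
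$$
\sum_jq_j^2(\lambda_j-a)(\lambda_j-b)=|s|^2-(U-a)(b-U).
$$
For $(a,b)=(\lambda_{i-1},\lambda_i)$, the left side is nonnegative. It vanishes on the stated arc, where $U=\lambda_{i-1}+\Delta_i(1+\cos\theta)$. For $(a,b)=(0,\lambda_3)$ it is nonpositive, so $|s|\le\lambda_3/2=k_1+k_2$. ∎

Let $h=|\Psi|^2/(2k_p)$ and $V=U+h$. Along (2),
$$
\dot V=-\alpha_1|s|^{2/p}-k_*h^{1/p},\qquad k_*=\frac{k_\omega(2k_p)^{1/p}}{k_p}. \tag{5}
$$

**Lemma 2.** *For all positive gains and every $\Psi(0)$ continuous in $Q_0$, the FTS-PE is regular, and each path converges to a point of $\mathcal C$.*

**Proof.** By (5), solutions are bounded and the equilibria of (2) are $\mathcal C\times\{0\}$. Take two solutions from the same non-equilibrium state, and let $\delta=\|Q-Q'\|^2+|\Psi-\Psi'|^2$. By (1), for small $t>0$,
$$
\dot\delta\le C\left(1+\min(|s(Q)|,|s(Q')|)^{\beta-1}\right)\delta .
$$
If $s\ne0$ initially, the coefficient is bounded. Otherwise $\Psi(0)\neq0$, so both solutions leave a nondegenerate zero of $s$ at nonzero speed. Then $|s|\ge t/C$, and the coefficient is integrable. In either case Gronwall's inequality gives $\delta=0$. Thus solutions are forward unique until they meet an equilibrium.

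Now multiply the vector field by $\min(1,|s|+|\Psi|)$. This only changes time along these solutions. The new field is bounded near each equilibrium by a multiple of the distance to it, so equilibria are neither reached nor left in finite time. Its solutions are complete and forward unique, and hence depend continuously on the initial state. They define $\Gamma$. Convergence follows from (5) and LaSalle's principle. ∎

### 4.2 Lifted Error Paths

For a regular estimator, $\Gamma$ has a unique continuous lift $\gamma:\mathbb S^3\times[0,\infty[\,\to\mathbb S^3$ with $\gamma(q,0)=q$. Uniqueness gives
$$
\gamma(-q,\tau)=-\gamma(q,\tau). \tag{6}
$$
Let $\ell(q)$ be the length of $\gamma(q,\cdot)$, so that $\sup\ell=\Theta/2$. For an estimator in $\mathcal E_N$, enlarge the exceptional set to exactly $N-1$ attitudes, with lifts $\pm c_1,\dots,\pm c_{N-1}$.

**Lemma 3.** *Consider an estimator in $\mathcal E_N$ with $\Theta=\pi+2\eta<\infty$. There is a continuous odd function $f:\mathbb S^3\to\mathbb R$ such that, whenever $f(q)=0$, the path from $q$ converges to some $c\in\{\pm c_i\}$ and*
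$$
\ell(q)+d(c,\mathbb S^2)\le\eta. \tag{7}
$$

**Proof.** Split the preimage of $B$ into sets $B_\pm$ according to whether the lifted path tends to $e_0$ or $-e_0$. By local uniform convergence and continuity of the paths, both sets are open. They are disjoint and antipodal, and their union is dense.

Put $f(q)=d(q,B_-)-d(q,B_+)$. A zero $q$ lies in both closures and therefore in neither set, so its path tends to some $c\in\{\pm c_i\}$. Approximating $q$ from $B_\pm$ and using lower semicontinuity gives, for each $\tau$ and both signs,
$$
\Theta/2\ge\operatorname{length}\big(\gamma(q,\cdot)|_{[0,\tau]}\big)+d(\gamma(q,\tau),\pm e_0).
$$
Let $\tau\to\infty$ and use $\max_\pm d(c,\pm e_0)=\pi/2+d(c,\mathbb S^2)$. ∎

Given $\varepsilon>0$, say that $q$ *visits* $c$ if its path enters the open $\varepsilon$-ball about $c$. This is an open condition on $q$. Choose continuous functions $\rho_i\ge0$ on $\mathbb S^3$ that are positive exactly where $q$ visits $c_i$. By (6), $\rho_i(-q)>0$ exactly when $q$ visits $-c_i$.

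### 4.3 Useful Prior Results

The Borsuk–Ulam theorem states that a continuous odd map $\mathbb S^3\to\mathbb R^3$ has a zero. We also use the following two results.

**Lemma 4** (Fan, 1952; this form is in Simonyi and Tardos, 2006, §3.3). *Let $A_1,\dots,A_n\subset\mathbb S^3$ be open, with $A_j\cap-A_j=\emptyset$ and $\bigcup_j(A_j\cup-A_j)=\mathbb S^3$. Then there are $j_0<j_1<j_2<j_3$ and $q$ such that $(-1)^kq\in A_{j_k}$ for $k=0,\dots,3$.*

**Lemma 5** (Crofton formulas; Santaló, 1976). *The length of a $C^1$ curve in $\mathbb S^3$ is $\pi$ times the expected number of its intersections with a uniformly random great 2-sphere. A convex spherical triangle of area $S$ meets a uniformly random great circle with probability $S/(2\pi)$.*

## 5 The Lower Bound for Four Resting Attitudes

The main result requires neither a Lyapunov function nor any knowledge of the estimator's internal states.

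**Theorem 1.** *Suppose a regular estimator satisfies one of the following conditions:*

*(i) every path converges to one of four attitudes that are pairwise a half-turn apart;*

*(ii) it belongs to $\mathcal E_4$.*

*Then $\bar\omega T\ge\Theta\ge3\pi$. In particular, for each $\theta<3\pi$, the total rotation exceeds $\theta$ on a nonempty open set of initial errors.*

Condition (i) holds whenever $s\to0$ along every path. By Lemma 2, it holds for the FTS-PE with any gains and any continuous initialization.

**Proof.** (i) The four attitudes lift to $\pm c_0,\dots,\pm c_3$, where the $c_i$ are orthonormal. For $0<\varepsilon<\pi/4$, consider the open sets
$$
A(i,\tau)=\{q:d(\gamma(q,\tau),c_i)<\varepsilon\}.
$$
By (6), each is disjoint from its antipode. Since all paths converge, these sets and their antipodes cover $\mathbb S^3$.

Select a finite subfamily with the same covering property, and list it in order of nondecreasing $\tau$. Lemma 4 gives one point $q$ and times $\tau_0\le\tau_1\le\tau_2\le\tau_3$ such that $\gamma(q,\tau_k)$ is within $\varepsilon$ of $(-1)^kc_{i_k}$. The distance from $c_i$ to $-c_j$ is $\pi/2$ if $i\neq j$, and $\pi$ if $i=j$. Hence $\ell(q)\ge3\pi/2-6\varepsilon$. Letting $\varepsilon\to0$ gives $\Theta\ge3\pi$.

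(ii) We may assume $\Theta=\pi+2\eta$ is finite. Put $x_{ij}=d(c_i,c_j)-\pi/2$, which changes sign when one of the two lifts is negated. Number the three attitudes so that $|x_{12}|$ is smallest. Then choose the signs of $c_1$ and $c_2$ so that $x_{13},x_{23}\ge0$. Any two of the three distances $d(c_i,c_j)$ now have sum at least $\pi$.

Let $\phi_i(q)=\rho_i(q)-\rho_i(-q)$. Apply the Borsuk–Ulam theorem to $(f,\phi_1-\phi_2,\phi_2-\phi_3)$. After negating $q$ if necessary, this gives
$$
f(q)=0,\qquad \phi_1(q)=\phi_2(q)=\phi_3(q)\ge0 .
$$
If the common value is positive, $q$ visits $c_1,c_2,c_3$ in some order, so $\ell(q)\ge\pi-4\varepsilon$.

If it is zero, let $\pm c_i$ be the limit of the path. One of $\rho_i(q),\rho_i(-q)$ is positive, and the two are equal. Thus $q$ visits both $c_i$ and $-c_i$, so $\ell(q)\ge\pi-2\varepsilon$.

In both cases (7) gives $\eta\ge\pi-4\varepsilon$. Hence $\Theta\ge3\pi$. The remaining claims follow from Section 3.2. ∎

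**Remark 1.** Only the map $\Gamma$ enters the proof. The theorem therefore also applies to the physical attitude of a rigid body released from rest under feedback, whenever its paths satisfy the same hypotheses.

By comparison, the basic first-order quaternion law, which moves $q$ along a meridian to $e_0$, never turns through more than $2\pi$. It escapes the theorem because its initial quaternion cannot be chosen continuously in $Q_0$.

## 6 Robustness and Sharpness of the Bound

### 6.1 Measurement Errors and Arbitrary Weights

With exact measurements and $K=I$, gradient descent on $U$ follows shortest rotations, and all half-turns are equilibria. The next result shows that this way around Theorem 1 is destroyed by arbitrarily small errors in the point cloud.

**Corollary 1.** *Let the body be at rest, let $W$ be any fixed matrix with $\operatorname{rank}(DW)=3$, and let $E^m=R^{\mathsf T}D+\mathfrak L$ with $\mathfrak L$ constant. For almost every $\mathfrak L$, each regular estimator that drives $s$ to zero along every path has $\Theta\ge3\pi$.*

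**Proof.** The map $\mathfrak L\mapsto L$ is affine and onto. So for almost every $\mathfrak L$, we have $L=P_1\Sigma P_2^{\mathsf T}$ with $P_1,P_2\in SO(3)$ and $\Sigma$ diagonal, where the diagonal entries of $\Sigma^2$ are positive and distinct.

Put $G=P_2^{\mathsf T}\hat R^{\mathsf T}P_1$. Then $s=0$ exactly when $\Sigma G$ is symmetric. In that case $(\Sigma G)^2=\Sigma^2$, so $\Sigma G$ commutes with $\Sigma^2$ and is diagonal. Hence the zeros of $s$ are given by $G\in\mathcal C$. The map $G\mapsto Q=RP_2GP_1^{\mathsf T}$ is an isometry, so Theorem 1(i) applies. ∎

### 6.2 Settling Time of the FTS-PE

Let $\Delta=\max_i\Delta_i$ and
$$
T^*=\frac{(k_2+k_3)^{-\beta}+(k_1-k_2)^{-\beta}+(k_2-k_3)^{-\beta}}{\alpha_1}\int_0^\pi\frac{d\theta}{(\sin\theta)^\beta}. \tag{8}
$$

**Theorem 2.** *The attitude error system (2) has the following properties.*

*(i) If $k_\omega\ge\alpha_1k_p^{1-1/p}\Delta^{1/p}$, every solution meets an equilibrium no later than*
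$$
T^*+\frac{|\Psi(0)|^{1-\beta}}{(1-\beta)k_\omega}.
$$

*(ii) If $\Psi(0)=0$ and the other parameters are fixed, then $T\to T^*$ as $k_\omega\to\infty$.*

*(iii) If $\Psi(0)=0$ and the gains are fixed with $k_\omega>\max\{k_p(k_1+k_2),\,\alpha_1\sqrt{k_p\Delta}\}$, then $\Theta\to3\pi$ and $\bar\omega T\to3\pi$ as $p\to2$.*

**Proof.** (i) The function $\mu$ is $2\Delta$-Lipschitz, so Lemma 1 gives $\mu(V)\le|s|^2+2\Delta h$. The gain condition says that $k_*\ge\alpha_1(2\Delta)^{1/p}$. By (5) and subadditivity of $u\mapsto u^{1/p}$,
$$
\dot V\le-\alpha_1\mu(V)^{1/p}.
$$
Before the first equilibrium $\dot V<0$, so $V$ can be used as the integration variable. The time spent with $V\le\lambda_3$ is at most
$$
\frac1{\alpha_1}\int_0^{\lambda_3}\mu(u)^{-1/p}\,du=T^*,
$$
where we substitute $u=\lambda_{i-1}+\Delta_i(1+\cos\theta)$ on each interval.

When $V>\lambda_3$, we have $h\ge V-\lambda_3$. Also $V(0)-\lambda_3\le h(0)$. The time spent in this range is therefore at most
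$$
\int_0^{h(0)}\frac{du}{k_*u^{1/p}}=\frac{|\Psi(0)|^{1-\beta}}{(1-\beta)k_\omega}.
$$

(ii) Wherever $\Psi\neq0$, Lemma 1 gives $\frac d{dt}|\Psi|\le k_p(k_1+k_2)-k_\omega|\Psi|^\beta$. Since $\Psi(0)=0$,
$$
|\Psi|\le\psi:=\big(k_p(k_1+k_2)/k_\omega\big)^{1/\beta}. \tag{9}
$$
Consider first the reduced law $\omega=-\alpha_1z(s)$. Its orbits are the gradient lines of $U$, which lift to the radial projections of $\sum_ix_ie^{-\lambda_i\tau}e_i$.

Choose $x_0=1$ and $x_i=x_{i-1}e^{2\Delta_i(4-i)M}$. At $\tau=(4-i)M+\sigma$, the ratio of coordinate $j$ to coordinate $j-1$ is $e^{2\Delta_j((i-j)M-\sigma)}$. As $M\to\infty$, only coordinates $i-1$ and $i$ survive normalization. So for $i=3,2,1$ in turn, the orbit converges in $C^1$, on bounded $\sigma$-intervals, to the arc from $e_i$ to $e_{i-1}$.

By Lemma 1, the reduced law takes total time $T^*$ to traverse these three arcs. Hence, for each $T'<T^*$, some reduced solution has $s\ne0$ throughout $[0,T']$. The reduced field is smooth near this compact segment, and by (9) the attitude equation in (2) perturbs it by at most $\psi\to0$. Gronwall's inequality gives $T\ge T'$ for large $k_\omega$. Part (i) supplies the matching upper bound.

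(iii) For $p$ near 2, the condition in (i) holds, and
$$
\bar\omega T\le\big(\alpha_1(k_1+k_2)^\beta+\psi\big)T^*.
$$
As $p\to2$, we have $\beta\to0$, $\psi\to0$ and $T^*\to3\pi/\alpha_1$. The right side thus tends to $3\pi$, while Theorem 1 gives $3\pi\le\Theta\le\bar\omega T$. ∎

**Remark 2.** Part (iii) shows that the FTS-PE is asymptotically optimal, in worst-case settling time at a given peak rate, among all estimators covered by Theorem 1. Part (ii) shows that nearly equal weights are a poor choice for the worst case, since (8) diverges as two weights merge.

## 7 Pose Estimation with Additional Resting Attitudes

### 7.1 Estimators Built from Triangulations

By Theorem 1, an almost global regular estimator can do better only by having more resting attitudes. The following construction places them so that they interrupt long paths.

Call a geodesic triangulation $\mathcal T$ of $\mathbb S^2$ *admissible* if its vertices have types 1, 2, 3, each triangle has one vertex $v_i$ of each type $i$, and the antipodal map preserves the triangulation and the types. Let $\eta_{\mathcal T}$ be the largest value of $d(v_1,v_2)+d(v_2,v_3)$ over its triangles.

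**Proposition 1.** *Let $\mathcal T$ be admissible with $2(N-1)$ vertices. There is a Lipschitz map $w:SO(3)\to\mathbb R^3$ with $N$ zeros and $\max|w|=1$ such that, for every $p\in\,]1,2[$, the Hölder law $\omega=\bar\omega\,z(w(Q))$ belongs to $\mathcal E_N$. The identity is stable and attracts every error other than a half-turn in finite time. Moreover,*
$$
\Theta\le\pi+2\eta_{\mathcal T},\qquad \bar\omega T\le\pi+2\eta_{\mathcal T}+\frac{C\beta}{1-\beta},
$$
*where $C$ depends only on $\mathcal T$.*

**Proof.** The cones spanned by $v_0=\pm e_0$ and a triangle $v_1,v_2,v_3$ tile $\mathbb R^4$. On each cone define
$$
\Lambda\Big(\sum_ix_iv_i\Big)=\sum_ii\,x_iv_i,\qquad x_i\ge0 .
$$
These definitions agree on common faces, so $\Lambda$ is Lipschitz and odd. The field $F(q)=(q\cdot\Lambda q)q-\Lambda q$ therefore descends to a field $Qw(Q)^\times$ on $SO(3)$. Rescale $w$ so that $\max|w|=1$.

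The orbits of $F$ are the radial projections of
$$
x(\tau)=\sum_ie^{-i\tau}x_iv_i. \tag{10}
$$
Its zeros are $\pm e_0$ and the vertices of $\mathcal T$, and every orbit converges to one of them. Off the equator, the principal angle satisfies $\tan(\theta(\tau)/2)\le Ce^{-\tau}\tan(\theta(0)/2)$. This gives stability and locally uniform convergence. The Hölder law has the same orbits, so it belongs to $\mathcal E_N$.

To bound the length we count real roots, using the connection with Crofton's formula described by Edelman and Kostlan (1995). For a random unit vector $n$, the function $n\cdot x(\tau)$ is a polynomial in $e^{-\tau}$. By Descartes' rule, its number of positive roots is at most the number of sign changes in $(n\cdot v_0,\dots,n\cdot v_3)$. A sign change between $v_{i-1}$ and $v_i$ has probability $d(v_{i-1},v_i)/\pi$. Lemma 5 now gives
$$
\ell(q)\le\sum_{i=1}^3d(v_{i-1},v_i)\le\pi/2+\eta_{\mathcal T}.
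$$

It remains to bound the time. On each cone, $F$ is induced by a linear map with simple eigenvalues, so its zeros are nondegenerate. Thus $|w|<r$ only within distance $Cr$ of a zero. A random great sphere meets these balls with probability at most $Cr$, and meets (10) at most three times almost surely. By Lemma 5, the part of any orbit where $|w|<r$ has length at most $Cr$. Integrating with respect to arc length,
$$
\bar\omega T(Q_0)=\int|w|^{-\beta}\le\Theta(Q_0)+C\int_1^\infty u^{-1/\beta}\,du=\Theta(Q_0)+\frac{C\beta}{1-\beta}. \qquad∎
$$

### 7.2 Rotation versus Number of Resting Attitudes

**Theorem 3.** *The least worst-case rotations satisfy:*

*(i) $\Theta_4=3\pi$;*

*(ii) $\Theta_8\ge2\pi$, whereas $\Theta_{14}\le\frac{3\pi}2+2\arctan\frac1{\sqrt2}<341^\circ$;*

*(iii) for $N\ge14$ and $m=\lfloor\sqrt{(N-2)/12}\rfloor$,*
$$
\pi+\sqrt{\frac8{N-1}}\;\le\;\Theta_N\;\le\;\pi+\frac4m .
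$$

**Proof.** *Upper bounds.* The octahedral triangulation has $N=4$ and $\eta_{\mathcal T}=\pi$. Together with Theorem 1, this proves (i).

Next, tile the surface of the cube $[-m,m]^3$ by squares of side 2. Cut each square into eight triangles, assigning types 1, 2, 3 to corners, side midpoints and centers. Radial projection gives an admissible triangulation with $24m^2+2$ vertices, and hence $12m^2+2$ resting attitudes. The segments $v_1v_2$ and $v_2v_3$ have length 1 before projection and at most $1/m$ after it, so $\eta_{\mathcal T}\le2/m$. For $m=1$, their projected lengths are $\arctan(1/\sqrt2)$ and $\pi/4$. Proposition 1 gives both remaining upper bounds.

*Lower bound in (iii).* Write $\Theta=\pi+2\eta$. We may assume $\eta<\pi/2$, since otherwise the bound is immediate. Fix $u\in\mathbb S^2$. The function $f$ of Lemma 3 takes opposite values at $\pm e_0$, so it vanishes at some point $q=e_0\sin\theta+u\cos\theta$ with $\cos\theta\ge0$.

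Let $c$ be the limit of the path from $q$, and let $u_c$ be the point of $\mathbb S^2$ nearest to $c$. By (7), this point is unique and $d(q,u_c)\le\eta$. Thus $\cos\theta\,(u\cdot u_c)\ge\cos\eta>0$, and so $d(u,u_c)\le\eta$.

It follows that $2(N-1)$ caps of radius $\eta$ cover $\mathbb S^2$. Comparing areas gives $(N-1)(1-\cos\eta)\ge1$, and hence $\eta^2\ge2/(N-1)$.

*Lower bound in (ii).* Suppose that $N=8$ and $\eta<\pi/2$. Choose $\varepsilon$ with $\eta+4\varepsilon<\pi/2$. For $q\in Z=f^{-1}(0)$, let $\sigma(q)$ be the nonempty set of points $\pm c_i$ that $q$ visits. By (7), any two points of $\sigma(q)$ have positive inner product. Any three span a spherical triangle with two sides $a,b$ satisfying $a+b<\pi/2$.

The subsets of the sets $\sigma(q)$ form a simplicial complex $\tilde X$. Positivity of the inner products fixes the signs in a simplex up to one common sign. Hence $X=\tilde X/\pm$ is a simplicial complex on at most seven vertices. There are two continuous odd maps
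$$
Z\longrightarrow\tilde X\longrightarrow\mathbb S^3 .
$$
The first uses the normalized numbers $\rho_i(\pm q)$ as barycentric coordinates. The second sends a formal convex combination to the normalized actual one, and induces a map $g:X\to\mathbb{RP}^3$.

We claim that $g$ is nonzero on second homology modulo 2. Use Čech cohomology modulo 2, and let $\xi$ generate $H^1(\mathbb{RP}^3)$, so that $\xi^3\ne0$. The class $\xi$ classifies the double covering. Since both maps are odd, $g^*\xi$ pulls back to the restriction of $\xi$ to $Z/\pm$.

If $g^*\xi^2=0$, then $\xi^2$ vanishes on $Z/\pm$, and hence on an open neighborhood of it. On the complement of $Z/\pm$, the sign of $f$ trivializes the covering, so $\xi$ vanishes there. These two open sets cover $\mathbb{RP}^3$, which forces $\xi^3=0$. This contradiction proves the claim.

Choose a 2-cycle $Y$ in $X$ with $g_*[Y]\ne0$ and with as few triangles as possible. No proper nonempty subset of $Y$ is a cycle, since that subset or its complement would be a smaller choice. So, after one triangle is removed, the boundaries of the others are linearly independent. They lie in the cycle space of the complete graph on seven vertices, which has dimension 15. Thus $Y$ has at most 16 triangles.

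The complement of a projective line in $\mathbb{RP}^3$ deformation retracts onto a circle and has no second homology. Therefore $g(Y)$ meets every projective line. By Lemma 5, the areas of its triangles, each lifted once to $\mathbb S^3$, sum to at least $2\pi$.

On the other hand, a spherical triangle with sides $a,b$ and included angle $\vartheta$ has area $2\arg(1+te^{\mathrm i\vartheta})$, where $t=\tan\frac a2\tan\frac b2$. Here
$$
t\le\tan^2\frac{a+b}4<\tan^2\frac\pi8=3-2\sqrt2 .
$$
Each area is therefore at most $2\arcsin(3-2\sqrt2)<0.35$. The total is below $16\times0.35=5.6<2\pi$, a contradiction. ∎

**Remark 3.** The innovation $s$ is linear in $L\hat R^{\mathsf T}=KQ$. Any three-component innovation that is affine in this matrix is a triple of quadratic forms in $q$. By Bézout's theorem it has at most eight nondegenerate zeros on $SO(3)$. If all its zeros are nondegenerate, an almost global regular estimator whose exceptional paths end at its other zeros therefore has $\Theta\ge2\pi$. This holds whether or not the innovation is a gradient.

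## 8 Conclusion

A pose estimator with continuously varying error paths has worst-case rotation at least 540° if its paths end at Wahba's four critical points, or if it is almost global with four resting attitudes. Extra states, time-varying gains and coupling to position do not lower this bound. With suitable gains and initialization, the FTS-PE approaches it as $p\to2$. Further improvement by an almost global regular estimator requires more resting attitudes. Eight cannot bring the rotation below 360°, fourteen can, and the excess over 180° decays at the exact order $N^{-1/2}$.

These are worst-case statements, and the open sets on which long rotations occur may have small measure. We have not determined $\Theta_N$ for any $N\ge5$, or the best constant in Theorem 3(iii). The least $N$ with $\Theta_N<2\pi$ lies between 9 and 14 and remains to be found.
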